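# The Threshold p = 2/3 for Binned Multilevel Monte Carlo with Adaptive Smolyak Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract** We study binned multilevel Monte Carlo averaging of posterior expectations, each computed by the greedy adaptive Smolyak algorithm. The data are scalar and Gaussian, and the problems are analytic with parameter weights of order $j^{-1/p}$. On an open set of problems containing a diffusion equation, the stopping tolerance $\tau$ costs at least $c\tau^{-2p/(2-p)}$ forward solves on average and leaves a root mean square error of at least $c\tau^{1/2}$. For $p>2/3$, this excludes the rate $1/2$ of error against work on that set, for all bin sizes and all small tolerances of which the finest tends to zero. For $p<2/3$, suitable tolerances and a clipped ratio estimator attain the rate $1/2$ for almost every problem, in the sense of prevalence.

## 1 Introduction

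In Bayesian inversion [11] with many measurements, one may wish to average a posterior expectation over the data. Gantner, Schillings and Schwab [6] distribute the measurements into bins and apply the multilevel Monte Carlo method (MLMC) [8], with the adaptive Smolyak algorithm of [7, 10] as inner solver. They obtain the rate $1/2$ of error against work if tolerance $\tau$ costs $\tau^{-s_0}$ with $s_0<2$. For their value $s_0=p/(1-p)$, where $p$ is the summability exponent, this means $p<2/3$. Their analysis *assumes* that the inner solver meets its tolerance for all data.

Since then, Zech and Schwab [12] have raised the Smolyak rate to almost $2/p-1$ for index sets fixed in advance, which suggests that every $p<1$ should be admissible. The greedy search is less well understood. It can stall on special functions [2], and the convergence proofs in [4, 5] concern residual-based indicators.

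We show that, for the greedy algorithm specified in Section 3 and scalar data, *the value $2/3$ is the true threshold*. The reasons differ from those in [6]. Exploring neighboring indices squares the work. Moreover, the first surplus of the likelihood integrates to zero over the data, so some data stop the search at once.

Theorem 1 turns these effects into a lower bound on an open set of *regular* problems. On that set, the tolerances derived in [6] already miss the rate $1/2$ for $1/3<p<2/3$. Theorem 2 gives tolerances that attain this rate for every $p<2/3$ and almost every problem, without assuming that the stopping test is reliable. Theorem 3 exhibits a regular diffusion problem.

## 2 Bayesian Inversion of Analytic Problems

Fix $0<p<1$, $a=1/p$ and $b_j=b_1j^{-a}$ with $b_1>0$, so that $\mathbf b\in\ell^{p'}$ exactly for $p'>p$. Let $\mu_0$ be the uniform measure on $U=[-1,1]^{\mathbb N}$. A sequence of radii $\rho_j\ge1$ is *admissible* if only finitely many exceed 1 and $\sum_jb_j(\rho_j-1)\le1$. Let $\mathscr E_\rho$ be the product of the corresponding closed Bernstein ellipses, where radius 1 gives $[-1,1]$.

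Let $\mathscr H$ consist of the continuous $f:U\to\mathbb R$ that extend continuously to every admissible $\mathscr E_\rho$, holomorphically in the variables with $\rho_j>1$, with
$$\|f\|:=\sup_\rho\sup_{\mathscr E_\rho}|f|<\infty .$$
This is a Banach algebra. A *problem* is a pair $(\mathscr G,\phi)\in\mathscr H^2$ of an uncertainty-to-observation map and a quantity of interest.

The measurements are independent copies of $\delta=\mathscr G(\mathbf y_0)+\eta$, with $\mathbf y_0\in U$ and $\eta\sim\mathscr N(0,1)$. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to their law. With $E(t)=e^{-t^2/2}$, put
$$\Theta_\delta=E(\delta-\mathscr G),\qquad\Theta'_\delta=\phi\,\Theta_\delta,\qquad Z_\delta=\int_U\Theta_\delta\,d\mu_0,\qquad Z'_\delta=\int_U\Theta'_\delta\,d\mu_0 .$$
The posterior expectation is $Y(\delta)=Z'_\delta/Z_\delta$, and the target of computation is $\Psi=\mathbb E[Y]$. Both integrands depend continuously in $\mathscr H$ on $(\mathscr G,\phi,\delta)$, and
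$$\|\Theta_\delta\|+\|\Theta'_\delta\|\le Ce^{C|\delta|}E(\delta),\qquad\inf_U\Theta_\delta\ge ce^{-C|\delta|}E(\delta).\tag{1}$$
Here and below, $\varepsilon>0$ is arbitrarily small. Positive constants $c,C$ may depend on $\varepsilon$ and the problem, but not on tolerances, bins or multi-indices.

For a finitely supported multi-index $\nu$, let $|\nu|=\sum_j\nu_j$, let $|\nu|_0$ be the size of its support, and put
$$m_\nu=\sup\{\rho^{2\nu}:\rho\text{ admissible}\}.$$
For the unit vectors $e_j$ we have $m_{e_j}\asymp j^{2a}$. Parts (a) and (b) below, and Lemma 2, follow standard arguments from [3, 12].

**Lemma 1.** *Let $A\ge1$ and $q>p/2$. Then*

(a) $\prod_{j\in\operatorname{supp}\nu}(A\nu_j)^A\le Cm_\nu^\varepsilon$;

(b) $\sum_{\mu\ge\nu}m_\mu^{-q}\le Cm_\nu^{-q(1-\varepsilon)}$;

(c) $\sup_\rho\sum_\nu\rho^{2\nu}m_\nu^{-1-\varepsilon}<\infty$, *where $\rho$ ranges over the admissible radii.*

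*Proof.* (a) Put $\rho_0=1+1/\|\mathbf b\|_1$ and $n=|\nu|_0$. Choosing $\rho_j=\rho_0$, or $\rho_j=1+1/(nb_j)$, on the support of $\nu$ gives
$$m_\nu\ge\rho_0^{2|\nu|},\qquad m_\nu\ge(n!)^{2a}(b_1n)^{-2n}.$$
The product in (a) is at most $C^n\rho_0^{\varepsilon|\nu|}$. Since $a>1$, both factors are $O(m_\nu^{\varepsilon/2})$.

(b) First let $\nu=0$; we may assume $q\le1/2$. Split $\mu=(\mu',\mu'')$ after coordinate $J$ and put $k=|\mu''|$. Take $\rho_j=(1+\rho_0)/2$ for $j\le J$ and $\rho_j=1+\mu_j/(2kb_j)$ for $j>J$, with $0/0=0$. Since $k^k\le e^kk!$,
$$m_\mu^{-q}\le\Big(\frac{1+\rho_0}2\Big)^{-2q|\mu'|}\binom{k}{\mu''}\prod_{j>J}(2eb_j)^{2q\mu_j}.$$
By the multinomial theorem, this is summable once $\sum_{j>J}(2eb_j)^{2q}<1$.

If $\rho$ and $\rho'$ are admissible, then so is
$$(1-\varepsilon)\rho+\varepsilon\rho'\ \ge\ \max\{\rho^{1-\varepsilon},\,1+\varepsilon(\rho'-1)\}.\tag{2}$$
Hence $m_{\nu+\mu}\ge m_\nu^{1-\varepsilon}\tilde m_\mu$, where $\tilde m$ is formed with $\mathbf b/\varepsilon$. The case $\nu=0$, applied to $\tilde m$, gives (b).

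(c) Choose $J$ such that $\beta=\sum_{j>J}b_j$ satisfies $\theta:=(1+\beta)\rho_0^{-\varepsilon}<1$. Given $\rho$, let $x_j=b_j\rho_j$ and $X=\sum_{j>J}x_j$. Split $\nu$ as above, with $k=|\nu''|$. Set $\tilde\rho_j=\rho_j$ for $j\le J$ and $\tilde\rho_j=1+X\nu_j/(kb_j)$ for $j>J$.

Then $\sum_jb_j(\tilde\rho_j-1)\le1+\beta$, so $(\tilde\rho+\beta)/(1+\beta)$ is admissible. Using $k^k\le e^kk!$ and $n!\le en(n/e)^n$ for $n\ge1$, we obtain
$$\frac{\rho^{2\nu}}{m_\nu}\le\frac{\rho^\nu}{\sqrt{m_\nu}}\le(1+\beta)^{|\nu|}\prod_{j>J}\Big(\frac{kx_j}{\nu_jX}\Big)^{\nu_j}\le(1+\beta)^{|\nu|}\binom k{\nu''}\prod_{j>J}\Big(\frac{x_j}X\Big)^{\nu_j}\prod_{j\in\operatorname{supp}\nu}e\nu_j .$$
By (a) and its proof, $m_\nu^{-\varepsilon}\prod_{j\in\operatorname{supp}\nu}e\nu_j\le C\rho_0^{-\varepsilon|\nu|}$. The multinomial probabilities sum to one for each $k$, so the series is at most $C(1-\theta)^{-J-1}$. ∎

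## 3 Adaptive Approximation of the Posterior Expectation

**Quadrature Rules.** Let $z_0=0,\pm z_1,\pm z_2,\dots$, with $z_1=1$, be the symmetric $\Re$-Leja sequence, the real projection of a Leja sequence of the unit disk. Let $Q_n$ be the interpolatory rule for $dx/2$ with nodes $0,\pm z_1,\dots,\pm z_n$. We use two facts from [1], for $n\ge1$:

- the Lebesgue constant of these nodes is at most $Cn^3$;
- if $n$ is a power of two, the nodes are $\cos(k\pi/2n)$, $0\le k\le2n$.

Put $Q_{-1}=0$, $\Delta_n=Q_n-Q_{n-1}$ and $\Delta_\nu=\bigotimes_j\Delta_{\nu_j}$. We call $\Delta_\nu f$ a *surplus*. The functional $\Delta_n$ annihilates polynomials of degree below $2n$, and
$$\Delta_1f=\tfrac16\big(f(1)-2f(0)+f(-1)\big).$$

**Lemma 2.** *For $f\in\mathscr H$ and $i\ne j$,*
$$|\Delta_\nu f|\le C\|f\|m_\nu^{-1+\varepsilon},\qquad|\Delta_{e_j}f|+|\Delta_{e_i+e_j}f|\le C\|f\|j^{-2a}.$$
*Moreover, $\sum_\nu\Delta_\nu f$ converges absolutely to $\int_Uf\,d\mu_0$.*

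*Proof.* In one variable, the Chebyshev expansion gives, for $n\ge1$ and $\rho>1$,
$$|\Delta_nf|\le Cn^3\rho^{-2n}(1-1/\rho)^{-1}\sup_{\mathscr E_\rho}|f|.$$
Apply this in each variable of $\operatorname{supp}\nu$, using the radii (2) with $\rho'_j=\rho_0$ on that support. Lemma 1(a) then gives the first bound. For the second, use $\rho_j=1+1/b_j$ in variable $j$ alone.

Absolute convergence follows from Lemma 1(b). The sum over $\{0,\dots,n\}^J$ is a tensor product rule, and letting first $n$ and then $J$ tend to infinity identifies the limit. ∎

**Formulation of the Algorithm.** For a finite monotone (downward closed) set $\Lambda$, let $d=d(\Lambda)$ be the largest $j$ with $e_j\in\Lambda$, or 0 if there is none. The *neighbors* of $\Lambda$ are
$$\mathscr N(\Lambda)=\{\nu\notin\Lambda:\ \nu-e_j\in\Lambda\text{ for all }j\in\operatorname{supp}\nu,\ \ \nu_j=0\text{ for }j>d+1\}.$$
We consider the algorithm of [7, 10] in the following form, for an integrand $f$ and a tolerance $t$.

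1. Start with $\Lambda=\{0\}$.
2. While $\sum_{\nu\in\mathscr N(\Lambda)}|\Delta_\nu f|>t$, add a neighbor with largest $|\Delta_\nu f|$, breaking ties by a fixed rule.
3. Return $\sum_{\nu\in\Lambda}\Delta_\nu f$.

Every set generated is *anchored*, that is, monotone and containing $e_1,\dots,e_d$. The index $e_{d+1}$ is always a neighbor. The *work* is the number of points at which $f$ is evaluated, namely $\sum_{\nu\in\Lambda\cup\mathscr N(\Lambda)}2^{|\nu|_0}$ at termination.

Given $\delta$ and $\tau\le1$, we run the algorithm separately on $\Theta_\delta$ and $\Theta'_\delta$ with $t=\tau\omega(\delta)$. Here $\omega$ is a fixed continuous function with $ce^{-C|\delta|}E(\delta)\le\omega(\delta)\le1$. This covers absolute tolerances ($\omega=1$) and tolerances scaled to the size of the likelihood.

Fix $R>\sup_U|\phi|$. Let $Y_\tau(\delta)$ be the ratio of the two results, clipped to $[-R,R]$, and zero if the denominator vanishes. If $\epsilon_Z$ and $\epsilon_{Z'}$ are the absolute quadrature errors, then
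$$|Y_\tau-Y|\le4(\epsilon_{Z'}+R\epsilon_Z)/Z_\delta.\tag{3}$$
For $\epsilon_Z\le Z_\delta/2$ this follows by subtracting the ratios, and otherwise from $|Y_\tau-Y|\le2R$.

**Work Bounds.** The exponent of the work is
$$s:=\frac{2}{2a-1}=\frac{2p}{2-p}.$$
Note that $s<1$ exactly when $p<2/3$.

**Proposition 1.** (a) *For every $f\in\mathscr H$, the algorithm stops with $\#\Lambda\le C(1+\|f\|/t)^{s/2+\varepsilon}$ and work at most $C(1+\|f\|/t)^{s+\varepsilon}$, where $C$ is independent of $f$.*

(b) *Suppose that there are $i\in\mathbb N$ and $0<c_2\le c_3<c_1$ with*
$$|\Delta_{e_j}f|\ge c_1j^{-2a}\quad(j\ge1),\qquad c_2j^{-2a}\le|\Delta_{e_i+e_j}f|\le c_3j^{-2a}\quad(j>i).\tag{4}$$
*Then the work is at least $ct^{-s}$, where $c$ depends only on $p,i,c_1,c_2,c_3$.*

*Proof.* (a) We may assume $\|f\|=1$ and $t\le1$. For $p/2<q<1$, Lemmas 1 and 2 give $\sum_\nu|\Delta_\nu f|^q\le C$. When $\nu$ is accepted, its surplus is the largest in a sum exceeding $t$. Therefore $t<C|\Delta_\nu f|^{1-q}$, and so $\#\Lambda\le Ct^{-q/(1-q)}$.

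By Lemma 2, accepted indices also satisfy $m_\nu\le Ct^{-2/(1-q)}$. Lemma 1(a) thus gives $2^{|\nu|_0}\le Ct^{-\varepsilon}$ on $\Lambda$, and hence on $\mathscr N(\Lambda)$. Finally, $\#\mathscr N(\Lambda)\le(d+1)\#\Lambda\le(\#\Lambda)^2$. Take $q$ close to $p/2$.

(b) It suffices to treat small $t$. At termination $c_1(d+1)^{-2a}\le t$, so $d$ is large. Every accepted index competed with some $e_j$, $j\le d+1$, so its surplus is at least $c_1(d+1)^{-2a}$ in modulus. The indices $e_i+e_j$ with
$$\max\{i,\,(c_3/c_1)^{p/2}(d+1)\}<j\le d$$
have smaller surpluses and are therefore still neighbors. The stopping test gives $cd^{1-2a}\le t$, that is, $d\ge ct^{-s/2}$. All $e_j+e_k$ with $j<k\le d$ belong to $\Lambda\cup\mathscr N(\Lambda)$, so the work is at least $2d(d-1)$. ∎

*Remark 1.* Under (4) the work is $(\#\Lambda)^{2+o(1)}$. The count $(\#\Lambda)^{\log_23}$ used in [6, Proposition 1] covers the nodes of $\Lambda$ but not those of its neighbors.

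**Premature Termination.** The first stopping test involves only
$$D(\delta):=\Delta_{e_1}\Theta_\delta=\tfrac16\big(E(\delta-\mathscr G(e_1))-2E(\delta-\mathscr G(0))+E(\delta-\mathscr G(-e_1))\big).$$
We have $\int_{\mathbb R}D=0$. Thus $D$ changes sign unless the three values of $\mathscr G$ coincide, in which case $D\equiv0$. Every sign change is a simple zero, because a nonzero exponential sum $D/E$ with at most three terms has at most two real zeros, counted with multiplicity.

For a fixed finite set $\Lambda_*$, define the interval
$$I(f)=\Big\{x:\ \Big|x-\sum_{\nu\in\Lambda_*}\Delta_\nu f\Big|\le\sum_{\nu\notin\Lambda_*}|\Delta_\nu f|\Big\}.$$
It contains $\int_Uf\,d\mu_0$ and the result of every run whose final set contains $\Lambda_*$.

**Definition 1.** A problem is *regular* if the following two conditions hold.

**(R1)** For some $\delta_0$, the function $\Theta_{\delta_0}$ satisfies (4).

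**(R2)** There are a simple zero $\delta_*$ of $D$ and a finite anchored set $\Lambda_*\ni e_1$ such that, at $\delta=\delta_*$:

- apart from $D$, none of the surpluses $\Delta_\nu\Theta_\delta$, $\Delta_\nu\Theta'_\delta$ with $\nu\in\Lambda_*\setminus\{0\}$ vanishes;
- $0\notin I(\Theta_\delta)$, and the intervals $F=I(\Theta'_\delta)/I(\Theta_\delta)$ and $S=I(\Theta'_\delta)/\Theta_\delta(0)$ lie in $(-R,R)$ and satisfy $\operatorname{dist}(F,S)>\operatorname{diam}S$.

*Regular problems form an open subset of $\mathscr H^2$.* For (R1), the second bound of Lemma 2 shows that (4) persists, with slightly changed constants, under small changes of $f$. For (R2), a simple zero persists under perturbation, and $f\mapsto(\Delta_\nu f)_\nu$ is continuous from $\mathscr H$ to $\ell^1$.

*Remark 2.* Condition (R2) only rules out coincidences. If no other surplus vanishes at $\delta_*$, we may let $\Lambda_*$ grow, and $F$ and $S$ shrink to $Z'_{\delta_*}/Z_{\delta_*}$ and $Z'_{\delta_*}/\Theta_{\delta_*}(0)$. It then suffices that these are distinct points of $(-R,R)$.

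**Proposition 2.** *For a regular problem there are $c,\tau_*>0$ such that, for $\tau\le\tau_*$, the expected work for $Y_\tau$ is at least $c\tau^{-s}$, and*
$$\sup_\delta|Y_\tau-Y|\ge c,\qquad\mathbb E|Y_\tau-Y|^2\ge c\tau,\qquad\operatorname{Var}Y_\tau\ge c\tau .$$
*If $2\tau\le\tau'\le\tau_*$, then also $\operatorname{Var}(Y_\tau-Y_{\tau'})\ge c\tau$.*

*Proof.* Condition (4) holds with uniform constants on an interval around $\delta_0$. Proposition 1(b) and $\omega\le1$ give the work bound.

Enlarge $F$ and $S$ slightly, keeping them in $(-R,R)$ and keeping $\operatorname{dist}(F,S)>\operatorname{diam}S$. For $\delta$ in a small interval $V$ around $\delta_*$, the intervals formed at $\delta$ lie in the enlarged ones. We may also assume that on $V$ the nonvanishing surpluses of (R2) exceed $\tau_*$ in modulus.

An anchored set that does not contain $\Lambda_*$ has a neighbor in $\Lambda_*$: take the first missing unit vector or, if there is none, a minimal missing index. So for $\delta\in V$ and $\tau\le\tau_*$, the run for $\Theta'_\delta$ ends with a superset of $\Lambda_*$. The run for $\Theta_\delta$ does so too, unless $|D|\le\tau\omega$, in which case it returns $\Theta_\delta(0)$. On $V$ we therefore have $Y\in F$ and
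$$Y_\tau\in S\ \text{ if }|D|\le\tau\omega,\qquad Y_\tau\in F\ \text{ otherwise}.$$

Since $\delta_*$ is a simple zero, for small $\tau_*$ each of the sets
$$V_1=\{\delta\in V:|D|\le\tau\omega\},\qquad V_2=\{\delta\in V:\tau\omega<|D|\le2\tau\omega\}$$
has probability at least $c\tau$. The three displayed bounds of the proposition follow. For the last claim, $|Y_\tau-Y_{\tau'}|$ is at most $\operatorname{diam}S$ on $V_1$ and at least $\operatorname{dist}(F,S)$ on $V_2$. ∎

**Error Bounds for Generic Problems.** No upper bound on the error can hold for all problems, since $D$ may vanish identically. We show that a small random perturbation removes such degeneracies.

Let $h_n$ be the Lagrange polynomial of $z_n$ for the nodes of $Q_n$, and let $w_n=\frac12\int_{-1}^1h_n$ be its quadrature weight.

**Lemma 3.** *For $n\ge1$ we have $|w_n|\ge cn^{-9}$.*

*Proof.* If $n$ is a power of two, $Q_n$ is a Clenshaw–Curtis rule, whose smallest weight is $1/(8n^2-2)$.

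Otherwise, let $N$ be the power of two with $N<2n\le2N-2$. In terms of Chebyshev polynomials, $h_n=(T_{N+1}-T_{N-1})P$. Here $P$ has odd degree $2n-N-1\le N-3$ and all its zeros lie in $(-1,1)$. Write $P((t+t^{-1})/2)=\sum_lp_lt^l$. Then $T_kP=\sum_lp_lT_{k+l}$ for $k=N\pm1$, and all indices that occur are at least 2. Since $\int_{-1}^1T_k=-\frac12\int_{-1}^1t^{k-2}(1-t^2)\,dt$ for $k\ge2$, we get
$$w_n=\frac14\int_{-1}^1t^{N-3}(1-t^2)^2\,P\Big(\frac{t+t^{-1}}2\Big)\,dt .$$
The integrand has constant sign, and $|P(x)|\ge|P(1)|$ for $x\ge1$. Hence $|w_n|\ge cn^{-3}|P(1)|$.

If $\tilde h$ is the Lagrange polynomial of the node 1, then $|h_n'(1)\tilde h'(z_n)|=(1-z_n)^{-2}\ge1/4$. Markov's inequality and the bound on the Lebesgue constant give $|\tilde h'(z_n)|\le Cn^5$. Since $h_n'(1)=4NP(1)$, we conclude that $|P(1)|\ge cn^{-6}$. ∎

Put $h_\nu(\mathbf y)=\prod_jh_{\nu_j}(y_j)$, $w_\nu=\prod_jw_{\nu_j}$ and $z_\nu=(z_{\nu_j})_j$. Bernstein's inequality gives $|h_n|\le Cn^3\rho^{2n}$ on the ellipse of radius $\rho$. By Lemma 1(a) and (c),
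$$A_k=\sup_\rho\sum_\nu m_\nu^{-1-1/k}\sup_{\mathscr E_\rho}|h_\nu|\in[1,\infty),\qquad k\ge1 .$$
For an amplitude $0<\alpha\le1$, define
$$\alpha_\nu=\alpha\sum_{k\ge1}2^{-k}A_k^{-1}m_\nu^{-1-2/k},\qquad\Xi(\mathbf y)=\sum_{\nu\ne0}\alpha_\nu\big(\xi_\nu^+h_\nu(\mathbf y)+\xi_\nu^-h_\nu(-\mathbf y)\big).$$
The $\xi_\nu^\pm$ are independent and uniform on $[-1,1]$ under a measure $\mathbb P$. Then $\|\Xi\|\le2\alpha$ and $\alpha_\nu\le1$. By Lemmas 1(a) and 3,
$$\alpha_\nu\ge cm_\nu^{-1-\varepsilon},\qquad|w_\nu|\ge cm_\nu^{-\varepsilon}.\tag{5}$$
The series converges in $\mathscr H$ uniformly in $\xi$, so the law of $\Xi$ has compact support.

Let $\Xi'$ be an independent copy of $\Xi$. We say that a property holds for *almost every problem* if, for each $(\mathscr G_0,\phi_0)\in\mathscr H^2$ and each $\alpha$, it holds almost surely for $(\mathscr G_0+\Xi,\phi_0+\Xi')$. Such a property is prevalent in the sense of [9]. In particular, it holds on a dense set.

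**Proposition 3.** *Let $p<2/3$. Almost every problem satisfies $\mathbb E|Y_\tau-Y|^2\le C\tau^{1-\varepsilon}$ for every $\varepsilon>0$, all $\tau\le1$ and all $\mathbf y_0\in U$.*

*Proof.* Let $K_\tau$ be the interval $|\delta|\le\|\mathscr G_0\|+2+\sqrt{2\log(1/\tau)}$. The data fall outside it with probability at most $2\tau$. We write $\lesssim$ for inequalities that hold up to a deterministic factor $C\tau^{-\varepsilon}$, for every $\varepsilon$. On $K_\tau$, the norms $\|\Theta_\delta\|$, $\|\Theta'_\delta\|$ and the density of the data are $\lesssim E(\delta)$, while $E(\delta)\lesssim\inf_U\Theta_\delta\le Z_\delta$, by (1).

Fix a small $\theta>0$. For $f\in\{\Theta_\delta,\Theta'_\delta\}$ and $\nu\ne0$, let $\mathbf 1_\nu$ be the indicator of $|\Delta_\nu f|\le\tau$.

*Step 1: small surpluses are rare.* We claim that
$$\int_{K_\tau}\mathbb P(\mathbf 1_\nu=1)\,E(\delta)\,d\delta\lesssim\tau m_\nu^{1+\theta}.\tag{6}$$
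On the grid of $\Delta_\nu$, the functions $h_\nu(\pm\mathbf y)$ are the indicators of the two nodes $\pm z_\nu$, each of which has weight $w_\nu$. Thus $\Delta_\nu\Theta'_\delta$ is affine in one coefficient of $\Xi'$, with slope $w_\nu\alpha_\nu\Theta_\delta(z_\nu)$. Together with (5), this proves (6) for $\Theta'_\delta$.

For $\Theta_\delta$, condition on all coefficients except $\xi_\nu^\pm$. Then
$$\Delta_\nu\Theta_\delta=A(\delta)+w_\nu\big(E(t_+)+E(t_-)\big),\qquad t_\pm=\delta-x_\pm-\alpha_\nu\xi_\nu^\pm ,$$
with a fixed function $A$ and fixed, bounded numbers $x_\pm$. There are two cases.

- Suppose that $|\delta-x_+|\ge2\alpha_\nu$. The derivative with respect to $\xi_\nu^+$ has constant sign and modulus $\gtrsim|w_\nu|\alpha_\nu|\delta-x_+|E(\delta)$. The same holds with $-$ in place of $+$.
- Suppose that both distances are below $2\alpha_\nu$. Then $(t_+,t_-)$ has density at most $(2\alpha_\nu)^{-2}$ and lies in the disk of radius 5. Along every ray of this disk, $E(t_+)+E(t_-)$ decreases in $t_+^2+t_-^2$ at a rate of at least $E(5)/2$. In polar coordinates, the event $\mathbf 1_\nu=1$ therefore has area at most $C\tau/|w_\nu|$.

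In all cases, $E(\delta)$ times the conditional probability is
$$\lesssim\frac{\tau}{|w_\nu|\,\alpha_\nu\max\{\alpha_\nu,|\delta-x_+|\}}.$$
Integration over $K_\tau$ gives $\lesssim\tau(|w_\nu|\alpha_\nu)^{-1}\log(2/\alpha_\nu)$, and (5) yields (6).

*Step 2: the omitted indices.* Consider a run with any tolerance at most $\tau$. All its final neighbors, including $e_{d+1}$, have $\mathbf 1_\nu=1$. Every $\mu\notin\Lambda$ dominates either a neighbor or some $e_j$ with $j>d$. By Lemmas 1(b) and 2, the quadrature error on $K_\tau$ is $\lesssim E(\delta)\Sigma_f$, where
$$\Sigma_f=\sum_{\nu\ne0}m_\nu^{-1+\theta}\mathbf 1_\nu+\sup_jj\,m_{e_j}^{-1+\theta}\mathbf 1_{e_j}.$$
Take the norm in $L^2(\mathbb P\otimes\mathbf 1_{K_\tau}E\,d\delta)$. We apply Minkowski's inequality to the sum and bound the squared supremum by the sum of squares. By (6),
$$\|\Sigma_f\|_{L^2}\lesssim\sqrt\tau\,\Big[\sum_\nu m_\nu^{-(1-3\theta)/2}+\Big(\sum_jj^{2-2a(1-3\theta)}\Big)^{1/2}\Big].$$
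Both series converge for small $\theta$, the second because $a>3/2$.

By (3), for all $\tau'\le\tau$ and all $\mathbf y_0$,
$$\mathbb E|Y_{\tau'}-Y|^2\lesssim(1+R)^2\Big(\tau+\sum_f\int_{K_\tau}\Sigma_f^2\,E\,d\delta\Big).$$
The last bracket has $\mathbb P$-mean $\lesssim\tau$. Markov's inequality and the Borel–Cantelli lemma along $\tau=2^{-k}$ complete the proof. ∎

*Remark 3.* For $p<2/3$ and almost every regular problem, Propositions 1–3 determine both exponents. The root mean square error is $\tau^{1/2+o(1)}$ and the expected work is $\tau^{-s+o(1)}$. The resulting rate of the inner solver is $(2/p-1)/4$, a quarter of the a priori rate of [12].

## 4 Limits of Binned Multilevel Monte Carlo

Split $M$ measurements into disjoint bins $\{\delta_{\ell,i}\}_{i=1}^{M_\ell}$, $0\le\ell\le L$, and choose tolerances $1\ge\tau_0\ge\dots\ge\tau_L>0$. With $Y_{\tau_{-1}}=0$, the estimator of [6] is
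$$\widehat\Psi=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}(Y_{\tau_\ell}-Y_{\tau_{\ell-1}})(\delta_{\ell,i}).$$
Let $W$ be the expected total work, where, as in [6], each measurement is charged for its own forward solves. Let $\mathrm e$ be the root mean square error. With $v_\ell=\operatorname{Var}(Y_{\tau_\ell}-Y_{\tau_{\ell-1}})$, independence gives
$$\mathrm e^2=|\mathbb E[Y_{\tau_L}]-\Psi|^2+\sum_{\ell=0}^L\frac{v_\ell}{M_\ell}.\tag{7}$$

**Lower Bounds.** With $\tau_*$ from Proposition 2, we require that
$$\tau_0\le\tau_*\qquad\text{or}\qquad\tau_\ell\in[2\tau_L,\tau_*]\ \text{ for some }\ell.\tag{8}$$
This covers all hierarchies of small tolerances. It also covers all hierarchies with bounded ratios $\tau_{\ell-1}/\tau_\ell$, once $\tau_L$ is small.

**Theorem 1 (Lower Bound).** *Consider a regular problem, arbitrary bin sizes, and tolerances satisfying (8). Let $M^*$ be the number of measurements in bins with $\tau_\ell<2\tau_L$. Then*
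$$\mathrm e^2\ge c\,\tau_L/M^*,\qquad W\ge c\,M^*\tau_L^{-s},\qquad\mathrm e^2W\ge c\,\tau_L^{1-s}.\tag{9}$$
*In particular, if $p>2/3$, then $\mathrm e\sqrt W\to\infty$ as $\tau_L\to0$. If $p>2/3$ and $\tau_L\le C\mathrm e$, then*
$$\mathrm e\ge c\,W^{-(2-p)/(2+p)}.$$

*Proof.* Let $k$ be the first level with $\tau_k<2\tau_L$. By (8), either $k=0$ and $\tau_L\le\tau_*$, or $2\tau_L\le\tau_{k-1}\le\tau_*$. Proposition 2, the triangle and Cauchy–Schwarz inequalities, and (7) give
$$c\tau_L\le\operatorname{Var}(Y_{\tau_L}-Y_{\tau_{k-1}})\le\Big(\sum_{\ell\ge k}\sqrt{v_\ell}\Big)^2\le M^*\sum_{\ell\ge k}\frac{v_\ell}{M_\ell}\le M^*\mathrm e^2 .$$
Each of these $M^*$ measurements has expected work at least $c(2\tau_L)^{-s}$. This proves (9). For $p>2/3$ we have $s>1$, and the remaining claims follow from $1/(1+s)=(2-p)/(2+p)$. ∎

**Number of Samples and Tolerances per Level.** Fix an integer $B\ge2$ and, following [6], let
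$$M_\ell=B^{L-\ell+1},\qquad\tau_\ell\asymp B^{-\lambda\ell}\quad\text{uniformly in }L,\tag{10}$$
with $\lambda>0$. Then $M^*$ is bounded and (8) holds for large $L$. On regular problems, (9) gives
$$\mathrm e\ge cM^{-\lambda/2},\qquad W\ge cM^{\lambda s}.\tag{11}$$

For $p<2/3$, the tolerances of [6, Theorem 2], with level-independent constants, are of the form (10) with
$$\lambda=\frac3{2(s_0+1)}=\tfrac32(1-p).$$
Hence their error on regular problems is at least $cM^{-3(1-p)/4}$. Since $W\ge M$, they miss the rate $1/2$ whenever $1/3<p<2/3$. Faster decreasing tolerances restore it.

**Theorem 2 (Tolerances Attaining the Rate 1/2).** *Let $p<2/3$ and $1<\lambda<1/p-1/2$. For almost every problem, the choice (10) gives*
$$\mathrm e\le CM^{-1/2},\qquad W\le CM,\qquad\text{and hence}\qquad\mathrm e\le CW^{-1/2}.$$
*For $\lambda<1$ or $\lambda>1/p-1/2$, one of the first two bounds fails on every regular problem.*

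*Proof.* Since $1/s=1/p-1/2$, we can choose $\varepsilon$ with $\lambda(1-\varepsilon)>1>\lambda(s+\varepsilon)$. Proposition 3 bounds $v_\ell$ by $C\tau_\ell^{1-\varepsilon}$ and the squared bias by $C\tau_L^{1-\varepsilon}$. By (7),
$$\mathrm e^2\le CB^{-L}\sum_{\ell=0}^LB^{\ell(1-\lambda(1-\varepsilon))}\le CM^{-1}.$$
By (1) and Proposition 1(a), a measurement on level $\ell$ costs at most $Ce^{C|\delta|}\tau_\ell^{-s-\varepsilon}$. This is integrable in $\delta$, so
$$W\le CB^L\sum_{\ell=0}^LB^{\ell(\lambda(s+\varepsilon)-1)}\le CM .$$
The last statement follows from (11). ∎

*Remark 4.* The threshold is caused by the adaptive search. By Lemmas 1 and 2, the fixed sets $\{\nu:m_\nu\le\tau^{-2/(2-p)}\}$ have error at most $C\|f\|\tau^{1-\varepsilon}$ at work $C\tau^{-s/2-\varepsilon}$, which is the rate of [12]. With these sets, (1), (3) and the preceding computation for $\lambda=1$ give $\mathrm e\le CW^{-1/2}$ for every problem and every $p<1$.

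## 5 Model Problem

It remains to show that regular problems exist. We use the boundary value problem and the observation of [6], with a different expansion of the coefficient:
$$-(uq')'=100x\ \text{ in }(0,1),\qquad q(0)=q(1)=0,\qquad\mathscr G=\phi=q(1/2),$$
$$u=1+\sum_{j\ge1}\beta_jy_j\chi_j,\qquad\beta_j=\kappa j^{-a}.$$
Here $\chi_1=1$ and $\chi_j=\zeta_{3j}\zeta_{3j+1}\zeta_{3j+2}$ for $j\ge2$, where $\zeta_k$ are the Rademacher functions. Each mode is piecewise constant.

For this problem, the condition $\tau_L\le C\mathrm e$ of Theorem 1 can be dropped if the error is measured uniformly in the dimension. Let a superscript $(J)$ refer to the problem with $y_j=0$ for $j>J$, and put $\bar{\mathrm e}=\sup_{J\le\infty}\mathrm e^{(J)}$, with the same bins and tolerances for all $J$.

**Theorem 3 (Diffusion Equation).** *For every $0<p<1$ and all sufficiently small $\kappa>0$, this problem is regular. If $p>2/3$ and $\mathbf y_0=0$, then for all bin sizes and all tolerances satisfying (8),*
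$$\bar{\mathrm e}\ge c\,W^{-(2-p)/(2+p)-\varepsilon},$$
*where $W$ is the work for $J=\infty$.*

*Proof. Step 1: the forward map.* The Walsh expansions of $1$, $x^2$, $\mathbf 1_{(0,1/2)}$ and $x^2\mathbf 1_{(0,1/2)}$ contain only products with at most two factors $\zeta_k$, $k\ge2$. Every nonconstant term in the expansion of $1/u$ has at least three. Thus $\int v/u=\int v\int1/u$ for each of these four functions $v$. The boundary conditions then give $q'=(50/3-50x^2)/u$, and
$$\mathscr G(\mathbf y)=g\int_0^1\frac{dx}{u},\qquad g=\frac{25}4 .$$
For small $\kappa$ we have $|u-1|\le1/2$ on all admissible polyellipses, so $\mathscr G\in\mathscr H$.

*Step 2: the surpluses.* Put $x_j=\beta_jy_j$, $r=\delta-g$ and $H=\mathscr G-g$, so that $\Theta_\delta/\Theta_\delta(0)=\exp(rH-H^2/2)$. Let $\delta$ range over a bounded set, and let $f$ be either integrand divided by $\Theta_\delta(0)$.

The power series of $\mathscr G/g$ in the $x_j$ is majorized by $(1-\sum_jx_j)^{-1}$. Hence the coefficient $f_\mu$ of $x^\mu$ satisfies $|f_\mu|\le C2^{|\mu|}\binom{|\mu|}{\mu}$, with $C$ independent of $\kappa$. Also $\sum_\nu|\Delta_\nu\mathbf y^\mu|\le C^{|\mu|}$, and $\Delta_\nu\mathbf y^\mu=0$ unless $\mu\ge2\nu$. Uniformly in $j$, we obtain
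$$\Delta_{e_j}f=\tfrac13\beta_j^2\big(f_{2e_j}+O(\kappa^2)\big),\qquad\sum_{|\nu|\ge2}|\Delta_\nu f|=O(\kappa^4),$$
$$\Delta_{e_2+e_j}f=\tfrac19\beta_2^2\beta_j^2\big(f_{2e_2+2e_j}+O(\kappa^2)\big)\quad(j>2).$$

The $\chi_j$, $j\ge2$, are independent symmetric signs. So $H/g=-x_1+\sum_jx_j^2$ up to second order, and the coefficient of $x_2^2x_j^2$ in $H/g$ is 6. This gives the following values of $f_\mu$.

| $\mu$ | for $\Theta_\delta$ | for $\Theta'_\delta$ |
|---|---|---|
| $2e_1$ | $\pi(r):=gr+\frac12g^2(r^2-1)$ | $g\pi(r)+g+g^2r$ |
| $2e_j$, $j\ge2$ | $gr$ | $g+g^2r$ |
| $2e_2+2e_j$, $j>2$ | $6gr+g^2(r^2-1)$ | not needed |

*Step 3: regularity.* At $r=1$, condition (4) holds with $i=2$, $c_1\asymp\kappa^2$ and $c_2,c_3\asymp\kappa^4$. This proves (R1) for small $\kappa$.

The polynomial $\pi$ has a simple root $r_*\in(0,1)$. So $D$ changes sign at some $\delta_*=g+r_*+O(\kappa^2)$. By the table, all other surpluses with index $e_j$, $j\ge1$, are positive there.

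Take $\Lambda_*=\{0,e_1,\dots,e_J\}$ with $\sum_{j>J}\beta_j^2\le\kappa^4$. Both intervals $I$ then have length $O(\kappa^4)$. The points of $I(\Theta_{\delta_*})/\Theta_{\delta_*}(0)$ equal
$$1+\tfrac13gr_*\sum_{j\ge2}\beta_j^2+O(\kappa^4),$$
and those of $F$ and $S$ equal $g+O(\kappa^2)$. Thus $\operatorname{dist}(F,S)\ge c\kappa^2$ and $\operatorname{diam}S=O(\kappa^4)$. Both intervals lie in $(-R,R)$ because $R>\mathscr G(-e_1)=g/(1-\kappa)$. This proves (R2).

*Step 4: the bias.* For $j\ge2$, averaging over $\chi_j=\pm1$ gives $\mathscr G^{(j)}-\mathscr G^{(j-1)}=gx_j^2(1+O(\kappa))$. Put $k(x)=(x-Y^{(j-1)})E(\delta-x)$. Since $\int_Uk(\mathscr G^{(j-1)})\,d\mu_0=0$,
$$Y^{(j)}-Y^{(j-1)}=\frac1{Z_\delta^{(j)}}\int_U\big(k(\mathscr G^{(j)})-k(\mathscr G^{(j-1)})\big)\,d\mu_0 .$$
The range of $\mathscr G$ has length $O(\kappa)$, so on it $k'/Z_\delta^{(j)}=1+O(\kappa e^{C|\delta|})$. Taking expectations gives $\Psi^{(j)}-\Psi^{(j-1)}=\frac g3\beta_j^2(1+O(\kappa))$. We now fix a small $\kappa$ and sum over $j>J$ to obtain
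$$\Psi-\Psi^{(J)}\ge cJ^{1-2a}=cJ^{-2/s}.$$

Let $\tau$ be the minimum of $\tau_L$ and a small constant. Outside a set of probability $2\tau^2$, we have $|\delta|\le g+2\sqrt{\log(1/\tau)}$. For such data, Proposition 1(a) shows that both runs on level $L$ use only the first $J=\lceil C\tau^{-s(1+\varepsilon)/2}\rceil$ coordinates. There $Y_{\tau_L}=Y^{(J)}_{\tau_L}$. Comparing the two biases in (7), we find
$$2\bar{\mathrm e}\ge c\tau^{1+\varepsilon}-4R\tau^2\ge c'\tau_L^{1+\varepsilon}.$$
Inserting this into the last inequality of (9) proves the claim. ∎

## 6 Conclusion

For scalar Gaussian data and the greedy algorithm of Section 3, the threshold for the rate $1/2$ of binned MLMC is $p=2/3$. Below it, the rate holds for almost every analytic problem, and the admissible geometric tolerances are determined up to the endpoints. Above it, the rate fails under (8), as the finest tolerance tends to zero, on an open set containing a diffusion equation.

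The lower bounds concern this algorithm, with separate runs for numerator and denominator and no sharing of forward solves between measurements. They do not apply to index sets fixed in advance. We leave open the case $p=2/3$, and whether the exponent $(2-p)/(2+p)$ is attained for $p>2/3$.
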